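# ON THE NUMBER OF MULTIPLIERS FOR CONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Our starting point is Eisenberg's extension [3] of the feasibility theorem of Fan, Glicksberg and Hoffman [4] to functions that are convex with respect to a cone. The terms are defined in Section II.

**THEOREM 1** (Eisenberg): Let $F$ be a $C$-function on a convex set $K$, where the cone $C\subset R^m$ has interior points. Then $F(x)\in\operatorname{Int}C$ has no solution in $K$ if and only if some nonzero $y\in C^*$ satisfies $y\cdot F\ge0$ on $K$.

For the weak inequality $F(x)\in C$ one multiplier may not suffice. Eisenberg gave an example of this, and recovered a single multiplier by assuming $C-F(K)$ closed. We make no regularity assumption, and determine how many multipliers are needed when each acts on what its predecessors leave of $K$ and $C$.

- For every convex cone $C\subset R^m$, closed or not, an unsolvable inequality $F(x)\in C$ in $n$ variables is refuted by $\rho(C)n+\delta(C)$ multipliers. The integers $\rho$ and $\delta$ depend only on $C$. Strict cone inequalities, in any number of further variables, may be adjoined at no cost, so Theorem 1 is contained in the case $n=0$ (Theorem 3).
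- For every $n$ and every $C$ that is not a subspace, this number is attained on the Cartesian power $C^{n+1}$, which has the same constants as $C$ (Theorem 4).
- For each fixed proper nice cone $C\subset R^m$, and the weak inequality alone, the worst case is exactly $\min\{2n+1,\ n+1+\ell(C),\ m\}$, where $\ell(C)$ is defined from the faces of $C$ (Theorem 5). For a matrix-convex inequality of order $N$ this is $\min\{2n+1,\ n+N,\ N(N+1)/2\}$.

The extremal functions are allowed to be discontinuous. We also give a $C^\infty$ semidefinite system on $R^n$, with one strict inequality, that needs $2n$ multipliers.

Optimal hypotheses for a single multiplier are studied in [5]. That $m$ multipliers always refute an unsolvable weak inequality follows from lexicographic separation [6], [9]. For polyhedral cones Helly's theorem gives $n+1$. Shrinking the cone step by step is the facial reduction of Borwein and Wolkowicz [2]; see [15] for infeasible problems and [13] for a recent nonlinear version.

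The closest earlier bounds concern affine $F$, closed $C$ and $K=R^n$. Liu and Pataki [7] bound the number of multipliers by the length of the longest chain of faces of $C$. Lourenço, Muramatsu and Tsuchiya [8] improve this through their distance to polyhedrality, obtaining $N$ for matrices of order $N$. These bounds grow with the cone, and by Theorem 5 they do not extend to cone functions on general convex sets.

## II. BASIC DEFINITIONS

All spaces have finite dimension. A *cone* is convex and contains $0$. It is *pointed* if $C\cap-C=\{0\}$, and *proper* if it is also closed and has interior points. The *polar* of a set $S$ is $S^*=\{y: y\cdot s\le0\text{ for all }s\in S\}$.

A *face* of $C$ is a subcone $E$ such that $c,c'\in C$ and $c+c'\in E$ imply $c,c'\in E$. Then $C\cap\operatorname{span}E=E$. A closed cone is *nice* if $E^*=C^*+E^\perp$ for every face $E$. Faces of nice cones are nice. Polyhedral, Lorentz and semidefinite cones are nice [10].

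A map $F$ on a convex set $K$ is a *$C$-function* if
$$F(\lambda x+(1-\lambda)x')-\lambda F(x)-(1-\lambda)F(x')\in C\qquad(x,x'\in K,\ 0\le\lambda\le1).$$
Then $y\cdot F$ is convex for $y\in C^*$, and $F$ is affine modulo $\operatorname{span}C$.

For a convex set $H$ not containing $0$, let $d(H)$ be the least codimension of a linear subspace that misses $H$. Thus $d(\emptyset)=0$. This number is monotone in $H$ and does not depend on the ambient space.

A finite sequence of numbers is *lexicographically negative* if it has a nonzero term and the first such term is negative. The following is classical (cf. [6], [9]).

**THEOREM 2:** $d(H)\le k$ if and only if there are $w_1,\dots,w_k$ such that $(w_1\cdot h,\dots,w_k\cdot h)$ is lexicographically negative for every $h\in H$.

Indeed, the common kernel of such $w_i$ misses $H$. Conversely, pass to the quotient by a subspace missing $H$, choose a nonzero functional that is nonpositive on the image of $H$, and repeat in its kernel.

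If $w_1,\dots,w_k$ span a space $V$, the vectors $v\in V$ with $(w_i\cdot v)$ lexicographically negative form a *semispace*. It is closed under addition and positive scaling, and contains exactly one of $\pm v$ for each $v\ne0$.

## III. CERTIFICATES

Let $P\subset R^n\times R^q$ be nonempty and convex, and let $K$ be its projection on $R^n$. Let $F:K\to R^m$ be a $C$-function. Let $G:P\to R^p$ be a $D$-function, where the cone $D$ has interior points. We consider the system
$$(x,u)\in P,\qquad G(x,u)\in\operatorname{Int}D,\qquad F(x)\in C.\tag{1}$$
The case $p=q=0$ is the weak inequality alone.

**DEFINITION:** Put $K_0=K$ and $C_0=C$. A sequence $y_1,y_2,\dots$ is *reducing* if $y_i\in C_{i-1}^*$ and $y_i\cdot F\ge0$ on $K_{i-1}$, where
$$K_i=\{x\in K_{i-1}:y_i\cdot F(x)=0\},\qquad C_i=C_{i-1}\cap y_i^\perp.$$
A *certificate of length $k$* consists of a reducing sequence $y_1,\dots,y_{k-1}$ and a last multiplier $(z,y_k)\in D^*\times C_{k-1}^*$ such that
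$$z\cdot G(x,u)+y_k\cdot F(x)\ge0\quad\text{for all }(x,u)\in P\text{ with }x\in K_{k-1},\tag{2}$$
and either $z\ne0$ or the inequality is always strict.

Each $K_i$ is convex, each $C_i$ is a face of $C$, and $F$ is a $C_i$-function on $K_i$. If $F(x)\in C$, then $x\in K_i$ and $F(x)\in C_i$ for all $i$.

When $E$ is a face of $C$ and $F$ is an $E$-function on a convex set $K'\subset K$, put
$$H(K',E)=(\operatorname{Int}D\times E)-\{(G(x,u),F(x)):(x,u)\in P,\ x\in K'\}.$$
This set is convex, because $\operatorname{Int}D+D=\operatorname{Int}D$ and $E+E=E$. We write $H=H(K,C)$, so that (1) is solvable exactly when $0\in H$.

**LEMMA 1:** A certificate of length $k\ge1$ exists if and only if (1) is unsolvable and $d(H)\le k$.

**PROOF:** Let $K'\neq\emptyset$. A functional $(z,y)$ is nonpositive on $H(K',E)$ exactly when $z\in D^*$, $y\in E^*$, and $z\cdot G+y\cdot F\ge0$ over $K'$. If $z\ne0$, it is then negative on $H(K',E)$. If $z=0$, its zero set there is $H(K'\cap\{y\cdot F=0\},E\cap y^\perp)$.

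Thus the sequences of Theorem 2, stopped when nothing remains of $H$, are certificates, and every certificate gives such a sequence. A certificate can be lengthened by prefixing zeros. Q.E.D.

Call $v_1,\dots,v_k$ a *chain* for $C$ if $v_i\in(C\cap v_1^\perp\cap\dots\cap v_{i-1}^\perp)^*$ for each $i$. Equivalently, $(v_i\cdot c)$ is zero or lexicographically negative for every $c\in C$. Chains are the facial reduction sequences of [7]. A termwise sum of chains is a chain.

Let $W$ be a subspace and $b\notin C+W$. Lemma 1, applied to $w\mapsto b+w$ on $W$, shows that $d(C+W-b)$ is the least length of a chain with
$$v_1,\dots,v_k\in W^\perp,\qquad v_i\cdot b=0\ \ (i<k),\qquad v_k\cdot b=1.\tag{3}$$

**DEFINITION:** The numbers $\delta(C)$, $\tau(C)$ and $\nu(C)$ are the least integers $k\ge1$ with the following respective properties.

- $\delta$: $d(C-b)\le k$ for all $b\notin C$.
- $\tau$: $d(C+\operatorname{span}E-b)\le k$ for all faces $E$ and all $b\notin C+\operatorname{span}E$.
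- $\nu$: for every face $E$ and every $y\in E^*$ there is a chain with
$$v_1,\dots,v_{k-1}\in E^\perp,\qquad v_k-y\in E^\perp.\tag{4}$$

We put $\rho(C)=\max\{\tau(C),\nu(C)\}$.

These numbers are finite. For $\nu$, repeated use of supporting hyperplanes at a relative interior point of $E$ cuts $C$ down to $E$, and $y$ may then be appended. Each constant of a product of cones is the largest of the corresponding constants of the factors. This is because faces of a product are products of faces, and chains can be combined factor by factor or restricted to a factor.

Here are some examples. A closed cone has $\delta=1$, and it is nice exactly when $\nu=1$. A polyhedral cone has $\rho=1$.

A proper cone in $R^3$, such as the exponential cone, has $\rho\le2$. Indeed, for $E\ne\{0\}$ the subspace $\operatorname{span}E$ has codimension at most $2$, so $\tau\le2$. Also $\nu\le2$, since two-dimensional faces are exposed and a nonpositive functional on a ray extends to a member of $C^*$.

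On the other hand, $\rho$ is unbounded among proper cones. Let $C$ consist of the nonnegative polynomials in $t$ of degree at most $2k$. Let $E$ be the ray of $t^{2k}$, and let $b=t^{2k-1}$. Suppose that $j<k$ and that $v\in E^\perp$ is nonpositive on the members of $C$ divisible by $t^{2j}$. The Hankel matrix $(-v\cdot t^{\alpha+\beta})_{j\le\alpha,\beta\le k}$ is positive semidefinite with last diagonal entry zero, so $v\cdot t^i=0$ for $i>2j$. By induction, the first $k$ members of any chain in $E^\perp$ vanish at $b$. Hence $\tau>k$.

## IV. MIXED FEASIBILITY

**THEOREM 3:** Let $C\subset R^m$ be any cone, and let $P,F,G,D$ be as in Section III. Exactly one of the following holds:

(A) The system (1) has a solution.

(B) There is a certificate of length $\rho(C)n+\delta(C)$.

The proof rests on three lemmas. We omit $C$ from the notation for its constants.

Call an infinite reducing sequence *greedy* if each $y_{i+1}$ is in the relative interior of the cone
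$$\Lambda_i=\{y\in C_i^*:y\cdot F\ge0\text{ on }K_i\}.$$
This is the usual choice in the study of singularity degree, a notion going back to [14]. In this section $(K_i,C_i)$ always denotes the pairs of a greedy sequence.

We shall use the following fact: if a convex function agrees with an affine function on a set with interior points, then it majorizes that function on its whole domain.

**LEMMA 2:**

(a) The pairs $(K_i',C_i')$ of any reducing sequence satisfy $K_i\subset K_i'$ and $C_i\subset C_i'$.

(b) Suppose $K_s$ has interior points. A chain $v_1,\dots,v_k$ with every $v_i\cdot F=0$ on $K_s$ is reducing, and its sets $K_i'$ contain $K_s$.

(c) If $s\ge1$, $K_s$ has interior points, $F(K_{s-1})\subset\operatorname{span}C_{s-1}$ and $C_s\ne C_{s-1}$, then $s\le\nu$.

(d) If (1) is unsolvable, $K_{\nu+1}$ has interior points and $F(K_\nu)\subset\operatorname{span}C_\nu$, then $d(H)\le\nu+1$.

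**PROOF:** If $y\in\Lambda_i$, then $y_{i+1}-\varepsilon y\in\Lambda_i$ for small $\varepsilon>0$. Hence $y$ vanishes on $C_{i+1}$ and on $F(K_{i+1})$. This gives (a) by induction.

Part (b) also follows by induction. The function $v_i\cdot F$ is convex on $K'_{i-1}$ and vanishes on $K_s$, so it is nonnegative.

For (c), take a chain (4) of length $\nu$ for $E=C_{s-1}$ and $y=y_s$. It satisfies the hypothesis of (b), so $v_\nu$ vanishes on $C_\nu$ by (a). If $s>\nu$, then $C_{s-1}\subset C_\nu$. Thus $y_s$ vanishes on $C_{s-1}$, a contradiction.

For (d), part (c) gives $C_{\nu+1}=C_\nu$. So $y_{\nu+1}$ vanishes on $F(K_\nu)$, and $K_{\nu+1}=K_\nu$. The pairs are therefore constant from index $\nu$ on. By (a), the last multiplier of any certificate is valid for $(K_\nu,C_\nu)$. Q.E.D.

For a subspace $M\subset R^p\times R^m$, let $S(M)$ be the set of $x\in K$ such that
$$(G(x,u),F(x))\in(\operatorname{Int}D\times C)+M\quad\text{for some }u\text{ with }(x,u)\in P.$$
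This set is convex, and $S(M\cap M')\subset S(M)\cap S(M')$. Moreover, $M$ misses $H(K',C)$ exactly when $S(M)$ misses $K'$.

For a chain $v=(v_1,\dots,v_k)$ put $M_v=R^p\times\{v_1,\dots,v_k\}^\perp$. Then
$$x\in S(M_v)\ \Longrightarrow\ (v_i\cdot F(x))\text{ is zero or lexicographically negative.}\tag{5}$$
In particular, if $v$ is reducing, then $S(M_v)$ lies in its last set $K_k'$.

The next lemma adapts the inductive step of the classical proof of Helly's theorem. It shows that only one side of a hyperplane has to be paid for.

**LEMMA 3:** Let (1) be unsolvable, and let $A$ be a hyperplane of $R^n$. Suppose each open side of $A$ is missed by $S(M)$ for some $M$ of codimension at most $k$. Then $d(H)\le k+d(H(K\cap A,C))$.

**PROOF:** Choose $M_0$ of least codimension missing $H(K\cap A,C)$. The convex set $S(M_0)$ misses $A$, so it lies in one open side. For the subspace $M$ belonging to that side, $S(M\cap M_0)=\emptyset$. Q.E.D.

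**LEMMA 4:** Let (1) be unsolvable, and let $K$ have interior points in $R^n$, $n\ge1$. At least one of the following holds.

(i) $d(H)\le\nu+1$.

(ii) $d(H)\le\nu+d(H(K\cap A,C))$ for some hyperplane $A$.

(iii) There are a face $E$ with $C+\operatorname{span}E$ not closed, a nonempty flat $A$ of codimension $r\ge1$, and a convex set $K'\subset K\cap A$ on which $F$ is an $E$-function, such that
$$d(H)\le\nu+r+d(H(K',E)).$$
If $r=1$, then also $d(H)\le\tau+d(H(K\cap A,C))$.

**PROOF:** Call an index $i$ *full* if $K_i$ has interior points and $F(K_i)\subset\operatorname{span}C_i$. If $0,\dots,\nu+1$ are all full, Lemma 2(d) gives (i). Otherwise let $s\le\nu+1$ be the first index that is not full.

*Case 1: $K_s$ has no interior points.* Then $s\ge1$. Let $M=M_{(y_1,\dots,y_{s-1})}$, and let $v$ be a chain (4) of length $\nu$ for $C_{s-1}$ and $y_s$. Both $M$ and $M_v$ have codimension at most $\nu$. By (5) and the fullness of $s-1$,
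$$S(M)\subset K_{s-1},\qquad S(M_v)\cap K_{s-1}\subset K_s.$$
So $S(M)\cap S(M_v)$ has no interior points. Either one of these two convex sets lies in a hyperplane $A$, or their interiors are nonempty and can be separated by a hyperplane $A$. In both events Lemma 3 gives (ii).

*Case 2: $K_s$ has interior points, but $F(K_s)\not\subset W=\operatorname{span}C_s$.* If $s\ge1$, then $C_s\ne C_{s-1}$. So $s\le\nu$ by Lemma 2(c).

Modulo $W$, the function $F$ agrees on $K_s$ with an affine map $a:R^n\to R^m/W$, which is not identically zero. If $a$ has no zero, some $y\in W^\perp$ has $y\cdot F=1$ on $K_s$, and (i) holds.

Otherwise $A=a^{-1}(0)$ has codimension $r\ge1$. The image of $a$ is the $r$-dimensional space $W'/W$, where $W'=W+\operatorname{span}F(K_s)$. Since $y_1,\dots,y_s$ vanish on $W'$,
$$(C+W)\cap W'=W.\tag{6}$$

Consider a chain $v_1,\dots,v_k$ in $W^\perp$ whose first $k-1$ members vanish on $W'$. These members are reducing by Lemma 2(b). On their last set, $v_k\cdot F$ is convex and therefore majorizes the affine function $v_k\cdot a$. So (5) gives
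$$S(M_v)\subset\{x:v_k\cdot a(x)\le0\}.\tag{7}$$

Suppose $C+W$ is closed. The members of $(C+W)^*$ induce a cone of functionals on $W'/W$. Its polar is $\{0\}$, by (6) and the bipolar theorem, so it contains every functional on $W'/W$. Choose a nonzero one, $\varphi$, and apply (7) with $k=1$ to extensions of $\varphi$ and of $-\varphi$. Lemma 3, for the hyperplane $\varphi(a(x))=0$, gives (ii).

Suppose now that $C+W$ is not closed. Put $E=C_s$ and $K'=K_s\cap A$. The intersection of $H$ with $M_{(y_1,\dots,y_s)}$ is $H(K_s,C_s)$, which lies in $R^p\times W'$. A further $r$ linear equations cut $W'$ down to $W$, and they cut $H(K_s,C_s)$ down to $H(K',E)$. Hence
$$d(H)\le s+r+d(H(K',E)).$$

If $r=1$, write $W'=W+Rb$. By (6), neither $b$ nor $-b$ is in $C+W$. Apply (7) to chains (3) of length at most $\tau$ for $b$ and for $-b$. They exclude the two open sides of $A$, and Lemma 3 completes (iii). Q.E.D.

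**PROOF OF THEOREM 3:** By Lemma 1 it suffices to show that an unsolvable system has $d(H)\le\rho n+\delta$. We use induction on $n$, replacing $R^n$ by the affine hull of $K$.

Let $n=0$, so that $K=\{x\}$. If $F(x)\notin C$, then $d(H)\le d(C-F(x))\le\delta$. If $F(x)\in C$, then Theorem 1, applied to $G$, gives a certificate of length one.

Let $n\ge1$, and apply Lemma 4. In case (i), $\nu+1\le\rho n+\delta$. In case (ii), and in case (iii) with $r=1$,
$$d(H)\le\rho+\rho(n-1)+\delta.$$

There remains case (iii) with $r\ge2$. A point of $\operatorname{cl}(C+\operatorname{span}E)$ outside $C+\operatorname{span}E$ has no chain (3) of length one, so $\rho\ge2$. Therefore $\nu+r\le\rho+r\le\rho r$. Since $H(K',E)\subset H(K\cap A,C)$, we obtain
$$d(H)\le\rho r+\rho(n-r)+\delta.$$
Q.E.D.

**COROLLARY 1:** Every cone has $\tau\le\nu+1$. If $C$ is a product of nice cones and proper three-dimensional cones, every unsolvable system (1) has a certificate of length $2n+1$.

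**PROOF:** Let $E$ be a face, $W=\operatorname{span}E$ and $b\notin C+W$. Consider $F(w)=b+w$, with $W$ as the space of variables. Each $K_i$ is $W$ or empty.

Suppose there is no certificate of length $\nu+1$. Then $K_{\nu+1}=W$ and $E\subset C_\nu$. Also $b\in\operatorname{span}C_\nu$, since otherwise a member of $C_\nu^\perp$ would complete such a certificate. Lemma 2(d) now gives a contradiction.

Thus $\tau\le\nu+1$, and the products in question have $\rho\le2$ and $\delta=1$. Q.E.D.

**COROLLARY 2:** Let $C$ be closed, let $F(x)\in C$ be solvable in $K$, and put $k=\rho n$. For every convex $g:K\to R$ with finite infimum $\mu$ on the solution set, there is $y\in C_k^*$ with $g+y\cdot F\ge\mu$ on $K_k$. The greedy pair $(K_k,C_k)$ does not depend on $g$.

**PROOF:** Apply Theorem 3 with the strict inequality $g-\mu<0$, and then Lemma 2(a). At a solution $y\cdot F\le0$, so $z\ne0$, and we may divide by $z$. Q.E.D.

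## V. SHARPNESS FOR EVERY CONE

**THEOREM 4:** Let $C$ be a cone that is not a subspace, and let $n\ge0$. There is a $C^{n+1}$-function $F$ on $[0,1]^n$ such that $F(x)\in C^{n+1}$ is unsolvable and its shortest certificate has length exactly $\rho(C)n+\delta(C)$.

We first show how lower bounds add, and then produce $\rho$ multipliers from one variable.

**LEMMA 5:** Let $H$ be convex with $0\notin H$, and let $W_0\supset\dots\supset W_J$ be subspaces. For $1\le j\le J$, let $H_j\subset W_{j-1}$ be convex with $H_j+W_j=H_j$. If every point of every $H_j$ has a positive multiple in $H$, then $d(H)\ge\sum_jd(H_j)$.

**PROOF:** Take $w_1,\dots,w_k$ as in Theorem 2, with $k=d(H)$. They serve for each $H_j$ as well. Let $i\ge0$ be least such that the common kernel of $w_1,\dots,w_i$ misses $H_1$. Then $i\ge d(H_1)$.

Inductively, each of $w_1,\dots,w_i$ is nonpositive on a nonempty set invariant under translation by $W_1$, and so vanishes on $W_1$. Hence $w_{i+1},\dots,w_k$ serve for $H_2,\dots,H_J$, and the argument repeats. Q.E.D.

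**LEMMA 6:** If $C$ is not a subspace, there is a $C$-function $f$ on $[0,1]$ with $f(0)\in C$, with $f(s)\notin C$ for $s>0$, and with $d(C-f((0,1]))\ge\rho$.

**PROOF:** Suppose first that $\rho=\tau$. Choose $E$ and $b$ attaining $\tau$, and $e\in\operatorname{ri}E$. Put $f(s)=e+sb$, which lies outside $C$ for $s>0$. For $c\in C$, $w\in\operatorname{span}E$ and small $s>0$,
$$s(c+w-b)=(sc+sw+e)-f(s)\in C-f(s).$$
So every subspace missing $C-f((0,1])$ misses $C+\operatorname{span}E-b$, as required.

Suppose now that $\rho=\nu\ge2$. Choose a face $E$ for which some member of $E^*$ has no chain (4) of length $\nu-1$. Put $W=\operatorname{span}E$ and $Q=E^*\cap W$; the cone $Q$ is closed and pointed. The members of $E^*$ that do have such a chain form a cone containing $E^\perp$. Hence some generator $y$ of an extreme ray of $Q$ has no such chain.

We claim that for $a\in W\cap y^\perp$ and $\varepsilon>0$ there is $e\in W$ with
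$$e\in\operatorname{ri}E,\qquad e-a\in\operatorname{ri}E,\qquad-y\cdot e<\varepsilon.\tag{8}$$
(This property of extreme functionals is essentially Bonsall's [1].) Otherwise Theorem 1 gives $w_1,w_2\in Q$ and $\alpha\ge0$, not all zero, with
$$w_1+w_2=\alpha y,\qquad-w_2\cdot a\ge\alpha\varepsilon.$$
By extremality, $w_1$ and $w_2$ are nonnegative multiples of $y$. So $w_2\cdot a=0$, whence $\alpha=0$ and $w_1=w_2=0$. This contradiction proves the claim.

Let $a_1,a_2,\dots$ run through a basis of $W\cap y^\perp$ and its negatives, each infinitely often. (Take $a_j=0$ if this space is trivial.) Choose $e_j$ by (8) for $a_j$ and $\varepsilon=2^{-j}$. For $w\in Q$ we have $w\cdot e_j\le\min(0,w\cdot a_j)$. Thus $\sum_jw\cdot e_j=-\infty$ unless $w$ is a multiple of $y$.

Choose $b\in W$ with $y\cdot b=1$, and $t_j>0$ with $\sum t_j\|e_j\|<\infty$. Put
$$f(s)=sb+\sum_{j\ge1}\min(s,t_j)\,e_j.$$
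The functions $\min(s,t_j)$ are concave, and a convergent nonnegative combination of the $e_j$ is zero or lies in $\operatorname{ri}E$. So $f$ is an $E$-function, with $f(0)=0$. For $s>0$ we have $y\cdot f(s)>0$, so $f(s)\in W\setminus E$ and $f(s)\notin C$. If $w\in Q$ is not a multiple of $y$, then $w\cdot f(s)/s\to-\infty$ as $s\to0$, by monotone convergence.

Let $y_1,\dots,y_k$ be a certificate for $f$ on $(0,1]$. Its members cannot all vanish on $W$; let $y_i$ be the first that does not. Then $K_{i-1}=(0,1]$ and $E\subset C_{i-1}$. So $y_i\in E^*$ and $y_i\cdot f\ge0$ on $(0,1]$. It follows that $y_i$ agrees on $W$ with a positive multiple of $y$. By the choice of $y$, we have $k\ge i\ge\nu$. Q.E.D.

**PROOF OF THEOREM 4:** Passing to $\operatorname{span}C$ changes none of the constants, so we may assume that $C$ has interior points. Take $f$ from Lemma 6. Choose $b\notin C$ with $d(C-b)=\delta$, and $c\in\operatorname{Int}C$ with $b+c\in\operatorname{Int}C$.

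On $[0,1]^n$ let $\chi_j(x)$ be $1$ if $x_i>0$ for some $i<j$, and $0$ otherwise. These functions are concave. Hence
$$F(x)=\big(f(x_1)+\chi_1(x)c,\ \dots,\ f(x_n)+\chi_n(x)c,\ b+\chi_{n+1}(x)c\big)$$
is a $C^{n+1}$-function. If $x_j$ is the first nonzero coordinate of $x$, block $j$ lies outside $C$. If $x=0$, the last block does. So there is no solution.

Put $T=C-f((0,1])$. Let $W_j$ consist of the vectors whose first $j$ blocks vanish, and put
$$H_j=\{0\}^{j-1}\times T\times(R^m)^{n+1-j}\quad(j\le n),\qquad H_{n+1}=\{0\}^n\times(C-b).$$
Taking $x=0$ shows that $H_{n+1}\subset H$.

Next let $x_j$ be the only nonzero coordinate of $x$. The blocks of $F(x)$ before the $j$-th equal $f(0)\in C$, and those after it are fixed interior points of $C$. So $H$ contains $\{0\}^{j-1}\times T\times U$ for some neighborhood $U$ of $0$. Also $\lambda T\subset T$ for $0<\lambda\le1$, because $f(\lambda s)-\lambda f(s)\in C$. Thus every point of $H_j$ has a positive multiple in $H$.

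Lemma 5 gives $d(H)\ge\rho n+\delta$, and Theorem 3 gives equality. Q.E.D.

## VI. CLOSED FEASIBILITY FOR A FIXED CONE

For nice cones the count can be made exact without passing to a power. Let $\ell(C)$ be the largest $t$ for which there are faces
$$C=E_0\supset E_1\supset\dots\supset E_t,\qquad E_{j-1}+\operatorname{span}E_j\ \text{ not closed}\quad(1\le j\le t).\tag{9}$$
This number is a relative of the distance to polyhedrality in [8]. It is $0$ for polyhedral cones, and $1$ for Lorentz cones of dimension at least three.

For the semidefinite cone of order $N$ it is $N-1$. Indeed, the faces are copies of smaller semidefinite cones, and adding the span of a face other than $\{0\}$ or the whole cone gives a set that is not closed [11].

**THEOREM 5:** Let $C\subset R^m$ be a proper nice cone, where $m\ge1$, and let $n\ge0$. Consider all unsolvable inequalities $F(x)\in C$, with $F$ a $C$-function on a nonempty convex subset of $R^n$. The greatest length of a shortest certificate among them is exactly
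$$\min\{2n+1,\ n+1+\ell(C),\ m\}.$$

**PROOF:** *Upper bound.* Corollary 1 gives $2n+1$, and the subspace $\{0\}$ gives $m$. We prove $d(H)\le n+1+\ell(C)$ by induction on $n$, for all nice cones at once. Here $\nu=\delta=1$, so the case $n=0$ follows from Theorem 3.

For $n\ge1$, cases (i) and (ii) of Lemma 4 give the bound directly. In case (iii), $E$ is nice and $\ell(E)\le\ell(C)-1$. Hence
$$d(H)\le1+r+(n-r+1+\ell(E))\le n+1+\ell(C).$$

*Choice of subspaces.* Put $t=\min(n,\ell(C))$, and take faces (9). Then $E_t\ne\{0\}$; let $E_{t+1}$ be one of its extreme rays.

For $1\le j\le t+1$, let $V_j$ be the orthogonal complement of $\operatorname{span}E_j$ in $\operatorname{span}E_{j-1}$. Let $B_j$ be the projection of $E_{j-1}$ on $V_j$. The cone $B_j$ has interior points in $V_j$, and it is pointed because $E_j$ is a face. For $j\le t$ it is not closed, so $\dim V_j\ge2$.

Since $\sum\dim V_j=m-1$, we can choose integers with
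$$1\le n_j\le\dim V_j-1\ \ (j\le t),\qquad0\le n_{t+1}\le\dim V_{t+1},\qquad\sum n_j=\min(n,m-1-t).$$

We now choose a semispace $\Sigma_j\supset B_j\setminus\{0\}$ of $V_j$, and a subspace $L_j\subset V_j$ of dimension $n_j$. By Theorem 2, applied to the convex set $B_j\setminus\{0\}$, every chain for $B_j$ can be prolonged to a sequence defining such a semispace. For $j=t+1$ any choices will do.

For $j\le t$, take $b\in\operatorname{cl}B_j\setminus B_j$. Since $\tau(E_{j-1})\le2$, (3) yields a chain $v_1,v_2$ for $B_j$ with $v_1\cdot b=0$ and $v_2\cdot b=1$. No chain of length one can be positive at $b$, so $v_1$ does not vanish on $V_j$.

Define $\Sigma_j$ by prolonging this chain, and choose $L_j$ with $b\in L_j\subset V_j\cap v_1^\perp$. Let $c_j$ be interior to $B_j$, so that $c_j\notin L_j$. For $l\in L_j$ and large $\lambda$ we have $c_j+\lambda b\in B_j$ and $l-\lambda b\in\Sigma_j$. Hence
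$$c_j+L_j\subset B_j+(\Sigma_j\cap L_j).\tag{10}$$

*The function.* The variable is $x=x_1+\dots+x_{t+1}$ with $x_j\in L_j$. It ranges over a space of dimension at most $n$. Let $j(x)$ be the first $j$ with $x_j\ne0$, and put $j(0)=t+2$. Let $K$ consist of $0$ and all $x\neq0$ with $x_{j(x)}\in\Sigma_{j(x)}$. This set is convex, and on an open segment between $x,x'\in K$ the index equals $\min(j(x),j(x'))$.

Choose $e_i'\in\operatorname{ri}E_i$. Put $e_j=e_j'+\dots+e_{t+1}'$, which lies in $\operatorname{ri}E_j$, and put $e_{t+2}=-e_{t+1}$. Then $e_i-e_j\in C$ for $i<j$. Consequently
$$F(x)=e_{j(x)}-x$$
is a $C$-function on $K$.

Since $C$ is pointed, $F(0)\notin C$. Let $x\ne0$ and $j=j(x)$, so that $F(x)\in\operatorname{span}E_{j-1}$. If $F(x)\in C$, then $F(x)\in E_{j-1}$ and $-x_j\in B_j\setminus\{0\}\subset\Sigma_j$. This contradicts $x_j\in\Sigma_j$. So there is no solution.

*The count.* The set $H=C-F(K)$ contains $e_{t+1}$ and each of the sets $E_{j-1}+(\Sigma_j\cap L_j)-e_j$. Moreover, $E_j-e_j$ is a neighborhood of $0$ in $\operatorname{span}E_j$. Thus Lemma 5 applies with $W_j=\operatorname{span}E_j$ for $j\le t+1$, with $W_{t+2}=\{0\}$, and with
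$$H_j=B_j+(\Sigma_j\cap L_j)+W_j\quad(j\le t+1),\qquad H_{t+2}=\{e_{t+1}\}.$$

Every line through $0$ in $L_j$ meets $H_j$, so $d(H_j)\ge n_j$. For $j\le t$ the same is true of $L_j+Rc_j$ by (10), so $d(H_j)\ge n_j+1$. Therefore
$$d(H)\ge\sum n_j+t+1=\min(n+t+1,\ m),$$
which is the asserted number. Q.E.D.

**NOTE:** The factor $2$ in Corollary 1 is needed even for smooth functions on all of $R^n$. Let $n\ge2$. Let $\varphi$ be convex, nondecreasing and $C^\infty$, with zero set $(-\infty,0]$. Define convex functions by $g_n=-x_n$ and $g_j=-x_j+\varphi(g_{j+1})$. With $x_0=0$, consider
$$\begin{pmatrix}x_{j-1}&x_j\\x_j&-1\end{pmatrix}\preceq0\ \ (1\le j<n),\qquad\varphi(g_1)+x_{n-1}\le0,\qquad x_n<0.$$
The matrix inequalities, which follow a familiar pattern [14], force $x_1=\dots=x_{n-1}=0$. The next inequality then forces $x_n\ge0$. So the system is unsolvable, although the origin satisfies its weak part.

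We compute the greedy pairs. Suppose $z\ge0$, $y\in C_i^*$, and $zx_n+y\cdot F\ge0$ on $K_i$. Evaluation at the origin shows that this function vanishes there, and that every matrix multiplier has lower right entry zero.

For $i\le n-1$ we claim that $K_i=R^n$, and that $C_i$ arises from $C$ by reducing the first $i$ matrix factors to the ray of $\operatorname{diag}(0,-1)$. Assume this for $i$. The reduced blocks contribute an arbitrary linear form in $x_1,\dots,x_i$. A block $j>i$ contributes $\alpha_jx_{j-1}$ with $\alpha_j\ge0$. The gradient at the origin must vanish, so $z=0$.

If $i<n-1$, the scalar multiplier and all $\alpha_j$ with $j>i+1$ vanish too, while $\alpha_{i+1}$ is free. The function is then identically zero, which proves the claim for $i+1$. If $i=n-1$, the function is an arbitrary nonnegative multiple of $\varphi(g_1)$. Hence $K_n=\{g_1\le0\}$.

From then on $y\cdot F$ is an arbitrary linear form in $x_1,\dots,x_{n-1}$. A linear form that is nonnegative on
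$$\{x:\ x_1=\dots=x_j=0,\ \ g_{j+1}\le0\}$$
restricts to a nonnegative multiple of $x_{j+1}$ on the subspace $x_1=\dots=x_j=0$, because the differential of $g_{j+1}$ at the origin is $-x_{j+1}$. By induction the displayed set is $K_{n+j}$ for $j\le n-1$, and $z=0$ as long as $j<n-1$.

A last multiplier must have $z>0$. By Lemma 2(a), every certificate therefore has length at least $2n$.

For a fixed cone that is not nice, Theorem 3 gives an upper bound, but we have not determined the exact count.
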